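# On the Depth of GNNs for Random Boolean Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random formulas are the usual training data for SAT solvers based on Graph Neural Networks. Peltonen and Wattenhofer found that three rounds of the Weisfeiler-Leman (WL) test almost always suffice to express a satisfying assignment of a random 3-SAT instance, at every size they tested. We determine the asymptotic answer. For every $k\ge3$ and every constant clause density, a satisfiable random $k$-SAT formula needs $3\log_{k-1}\log n\pm O(1)$ rounds. The leading term is the same for very sparse formulas and for formulas at the satisfiability threshold. With $b$ random bits per node, $\log n$ is replaced by $(\log n)/(b+1)$. We also prove that $\Omega(\log\log n)$ rounds leave almost every formula indistinguishable from both a satisfiable and an unsatisfiable formula, and that this order is optimal.

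## 1 Introduction

Graph Neural Networks (GNNs) for Boolean Satisfiability (SAT) pass messages between the literals and clauses of a formula. After $r$ layers, literals with the same round-$r$ Weisfeiler-Leman (WL) color have the same state (Xu et al., 2019; Morris et al., 2019). A network can therefore only output assignments that respect these colors.

Peltonen and Wattenhofer (2026) turned this into a measure of an instance: $r_{\rm crit}$ is the first round whose colors admit a satisfying assignment. They constructed satisfiable and unsatisfiable formulas that the WL hierarchy cannot separate, but argued that random instances are benign. On random 3-SAT with up to about 5000 variables they measured $r_{\rm crit}\approx3$, with almost no dependence on size. This leaves a question open: *how many rounds does a random formula need?*

Our main result answers it up to an additive constant. A satisfiable random $k$-SAT formula needs $3\log_{k-1}\log n\pm O(1)$ rounds (Corollary 6.2). Thus no constant depth suffices at any density. On the other hand, the hardest satisfiable densities cost only a constant number of rounds more than the easiest. We obtain the trade-off between depth and random node features to the same precision.

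Our second result is an average-case counterpart of the indistinguishable pairs of Peltonen and Wattenhofer. Almost every formula can be rewired into a satisfiable one, and into an unsatisfiable one, without changing any color in the first $\Omega(\log\log n)$ rounds (Theorem 5.2). After $3\log_{k-1}\log n+O(1)$ rounds, its colors determine whether it is satisfiable (Theorem 6.1).

## 2 Preliminaries

**Random formulas.** Fix $k\ge3$ and $0<\alpha_0\le\alpha_1$, and let $\alpha=\alpha(n)\in[\alpha_0,\alpha_1]$. There are $N=2^k\binom nk$ clauses on $k$ distinct variables out of $n$. The formula $F$ contains each independently with probability $p=\alpha n/N$. A literal has expected number of occurrences $d=k\alpha/2$. Constants may depend on $k,\alpha_0,\alpha_1$. We write *whp* for probability $1-o(1)$, and $\log$ for $\log_2$.

**Graph representation.** The graph $\mathrm{LCN}(f)$ has a node for each literal and each clause of $f$. A clause is adjacent to its literals, and a literal is also adjacent to its negation. The initial color of a node records whether it is a literal or a clause. It may also record the sign of a literal; our theorems hold with and without signs. Finally, each node receives $b$ independent uniform *feature bits*, where $0\le b\le\log n-1$. Put
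$$\tau=\log_{k-1}\frac{\log n}{b+1}.$$

**Weisfeiler-Leman test.** The color $\chi^{r+1}(z)$ consists of $\chi^r(z)$ and the multiset of $\chi^r$-colors of the neighbors of $z$. For $b=0$, two formulas are *$r$-twins* if they have the same multiset of round-$r$ colors.

**Unfoldings.** A *walk* always means a non-backtracking walk. The *unfolding* $U_r(z)$ is the rooted tree of walks of length at most $r$ from $z$, each labeled by the initial color of its endpoint. We use the standard fact that $\chi^r(z)=\chi^r(z')$ if and only if $U_r(z)\cong U_r(z')$ (Angluin, 1980; Krebs and Verbitsky, 2015).

## 3 Expressing assignments with WL colors

**Definition 3.1.** A *solution* of $f$ is a set of literals that meets every clause and contains no complementary pair. Let $r_{\rm sol}(f)$ be the least $r$ for which some solution is a union of $\chi^r$-classes, or $\infty$ if there is none.

The quantity $r_{\rm crit}$ additionally requires a value for every variable, so $r_{\rm sol}\le r_{\rm crit}$. With signs, $r_{\rm crit}\le r_{\rm sol}+1$, since one more round detects the unassigned variables, which can be set to true. Without signs or features, $r_{\rm crit}$ is infinite for a trivial reason (Observation 7.1). This is why we allow unassigned variables.

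An $r$-layer message-passing network, even with global readouts, is constant on the $\chi^r$-classes of its input and gives the same graph-level output on $r$-twins. So it needs $r\ge r_{\rm sol}$ to output a solution.

Conversely, the set of round-$(r+1)$ colors determines which sets of round-$r$ colors are solutions. A WL-powerful network with $r+1$ layers, one global readout and an unrestricted decoder can select the first such set. This one network solves every $n$-variable formula with $r_{\rm sol}\le r$.

## 4 Related work

**Expressivity for SAT.** Peltonen and Wattenhofer (2026) study identification for formulas extracted from dense random literal-incidence graphs. Their evidence for sparse random $k$-SAT is experimental. Karalias et al. (2026) show that training cannot leave the color-respecting assignments, and break symmetries by transforming the formula. Random features are studied by Abboud et al. (2021), Sato et al. (2021) and, with finite palettes, Nerem et al. (2026). We know of no earlier asymptotic determination of the depth for random $k$-SAT.

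**Color refinement on random graphs.** Constant depth labels random graphs above the connectivity threshold (Babai et al., 1980; Gaudio et al., 2022). Rybicki et al. (2026) derive constant-round anonymous algorithms on denser graphs. At constant average degree, Verbitsky and Zhukovskii (2024) and Anastos et al. (2024) show that the stable coloring separates almost all of the 2-core. Our Lemma C.3 is in this spirit, but locates the required round up to an additive constant.

**Local algorithms.** The pure literal rule solves random 3-SAT up to density about $1.63$ (Broder et al., 1993). Below its threshold, parallel peeling of a random $k$-uniform hypergraph takes $\log_{k-1}\log n+O(1)$ rounds (Jiang et al., 2014). This is the closest precedent for our leading term, and we use a similar doubly exponential recursion. Our bound also holds where peeling stalls.

The formula in Section 5.1 encodes sinkless orientation, which has an $\Omega(\log\log n)$ randomized distributed lower bound (Brandt et al., 2016). For large $k$, fixed local rules fail well below the satisfiability threshold (Bresler and Huang, 2021). That result does not bound $r_{\rm sol}$, whose rule may depend on the whole formula.

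**Tools.** Color-preserving edge switches appear in Stamm et al. (2023). The combination of expansion, closure and matching comes from proof complexity (Chvátal and Szemerédi, 1988; Alekhnovich et al., 2005). Lemma A.3 is a perturbation argument in the style of Friedgut (1999) and Wilson (2002).

## 5 Indistinguishability in random SAT instances

### 5.1 Satisfying assignments

**Theorem 5.1.** *There is a constant $C$ such that whp $r_{\rm sol}(F)\ge3\tau-C$.*

*Proof.* Properly color the infinite $k$-regular tree black and white, and put a variable on each edge. A black vertex gives the clause of its $k$ positive literals, and a white vertex the clause of its $k$ negative literals. In this infinite formula, all positive literals have isomorphic unfoldings, as do all negative literals.

Fix an edge $x$. Let $T_h$ consist of the clauses within tree distance $h$ of an endpoint of $x$. It has at most $4(k-1)^h$ clauses. By Lemma A.2, for some $h=\tau-O(1)$, whp $F$ has a component $T_h$ whose feature bits are all zero. (If this $h$ is negative, the theorem is trivial.)

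One step in the tree is three steps in the LCN. Hence the literals of the two central clauses have the same depth-$3h$ unfoldings as in the infinite formula. In round $3h$, all literals of the black central clause have the color of $x$, and all literals of the white one have the color of $\neg x$. A union of classes that meets both clauses contains both $x$ and $\neg x$. So $r_{\rm sol}(F)>3h$. ∎

### 5.2 Satisfiability

**Theorem 5.2.** *Let $b=0$. There is a constant $\gamma>0$ such that, for $r=\lfloor\gamma\log\log n\rfloor$, whp $F$ has a satisfiable $r$-twin and an unsatisfiable $r$-twin. Both have $k$ distinct variables per clause and no repeated clauses.*

The unsatisfiable twin is assembled from small components of $F$. The satisfiable twin needs a global construction, since at high density every assignment violates a constant fraction of the clauses. We find an assignment that gives each large color class of clauses slightly more than one true literal per clause on average. We then redistribute the true literals within each class. The proof is in Appendix B.

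## 6 Positive results at logarithmic-of-logarithmic depth

**Theorem 6.1.** *There is a constant $C$ such that whp the following hold.*

1. *If $F$ is satisfiable, then $r_{\rm sol}(F)\le3\tau+C$.*
2. *If $b=0$ and $r\ge3\tau+C$, then every $r$-twin of $F$ is satisfiable exactly when $F$ is.*

The proof, in Appendix C, rests on a dichotomy. Run $\tau+O(1)$ steps of the pure literal rule, at three WL rounds per step. A variable that survives is the root of a branching tree of clauses, and this tree is random enough to give it a unique color. So each variable can either be handled locally or be addressed individually. The only exceptions lie on short cycles, and we show that they can be left unassigned, even at the satisfiability threshold.

**Corollary 6.2.** *Whp, either $F$ is unsatisfiable or*
$$r_{\rm sol}(F)=3\log_{k-1}\frac{\log n}{b+1}\pm O(1).$$

In particular, constant depth requires $b=\Omega(\log n)$ feature bits. For $b=0$, Theorems 5.2 and 6.1 also settle the depth of a classifier that may abstain but never errs. To answer on almost all random formulas, depth $\Theta(\log\log n)$ is necessary and sufficient.

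## 7 Comparison with experiments

Peltonen and Wattenhofer also measure about four rounds until WL converges. Neither measurement persists as $n\to\infty$.

**Observation 7.1.** *Let $b=0$. Whp WL needs $\Omega(\log n)$ rounds to converge on $F$. Without signs, whp $r_{\rm crit}(F)=\infty$.*

*Proof.* By Lemma A.2, some component is a chain of an odd number $\Theta(\log n)$ of clauses, with consecutive clauses sharing one literal. The middle clause and the next have equal unfoldings to depth $\Omega(\log n)$. Their eccentricities differ, so WL eventually separates them. Another component is $T_0$, whose unsigned LCN has an automorphism exchanging $x$ and $\neg x$. ∎

These components are very rare near the threshold. For $k=3$ and $\alpha=4.26$, the expected number shaped like $T_0$ is about $10^{-26}n$. Our theorems are therefore consistent with the reported data.

## 8 Conclusions and future work

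We determined the depth needed to express a solution of random $k$-SAT up to an additive constant. Its leading term does not detect the computational phase transitions of the model, and it is exponentially smaller than the convergence time of WL.

The upper bounds concern expressivity and give no efficient algorithm. For deciding satisfiability we determined only the order $\log\log n$, and the leading constant remains open. So does the depth needed by higher-order WL, or after preprocessing that removes the small components used in Theorem 5.1.

## References

- R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI 2021.
- M. Alekhnovich, E. Hirsch, D. Itsykson. Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas. *J. Autom. Reasoning*, 2005.
- M. Anastos, M. Kwan, B. Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095, 2024.
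- D. Angluin. Local and global properties in networks of processors. STOC 1980.
- L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.
- S. Brandt et al. A lower bound for the distributed Lovász local lemma. STOC 2016.
- G. Bresler, B. Huang. The algorithmic phase transition of random $k$-SAT for low degree polynomials. FOCS 2021.
- A. Broder, A. Frieze, E. Upfal. On the satisfiability and maximum satisfiability of random 3-CNF formulas. SODA 1993.
- V. Chvátal, E. Szemerédi. Many hard examples for resolution. *J. ACM*, 1988.
- E. Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem. *J. AMS*, 1999.
- J. Gaudio, M. Rácz, A. Sridhar. Average-case and smoothed analysis of graph isomorphism. arXiv:2211.16454, 2022.
- J. Jiang, M. Mitzenmacher, J. Thaler. Parallel peeling algorithms. SPAA 2014.
- N. Karalias, S. Peltonen, N. Kostin, S. Jegelka. On the fundamentals of gradient-based SAT solvers. arXiv:2612.02804, 2026.
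- A. Krebs, O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: lower bounds for the depth. LICS 2015.
- C. Morris et al. Weisfeiler and Leman go neural. AAAI 2019.
- R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- S. Peltonen, R. Wattenhofer. On the expressive power of GNNs for Boolean satisfiability. ICLR 2026.
- J. Rybicki, O. Verbitsky, M. Zhukovskii. What can be computed in average anonymous networks? arXiv:2604.02192, 2026.
- R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. SDM 2021.
- F. Stamm, M. Scholkemper, M. Strohmaier, M. Schaub. Neighborhood structure configuration models. WWW 2023.
- O. Verbitsky, M. Zhukovskii. Canonical labeling of sparse random graphs. arXiv:2409.18109, 2024.
- D. Wilson. On the critical exponents of random $k$-SAT. *Random Struct. Algorithms*, 2002.
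- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.

## A Structure of sparse random formulas

We write $K$ for constants that may change between uses. Let $J$ be a connected graph with $s$ nodes, each marked as a literal or a clause, and $e$ edges. Then
$$\mathbb E[\text{number of embeddings of }J\text{ in }\mathrm{LCN}(F)]\le K^sn^{s-e}.\tag{1}$$
Indeed, $L$ literal nodes with $e'$ negation edges have at most $(2n)^{L-e'}$ images. A clause node of degree $j$ then contributes a factor at most $(2n)^{k-j}p\le Kn^{1-j}$.

**Lemma A.1.** *For some constant $\eta>0$, whp:*

- *(S1) $F$ has at most $2\alpha n$ clauses, and every variable occurs at most $\log n$ times.*
- *(S2) No connected subgraph of $\mathrm{LCN}(F)$ on at most $\sqrt{\log n}$ nodes has more edges than nodes.*
- *(S3) Any $s\le\eta n$ clauses contain at least $(k-\frac32)s$ variables.*

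*Proof.* (S1) follows from binomial tail bounds. For (S2), there are at most $8^ss^4$ connected marked graphs with $s$ nodes and $s+1$ edges. By (1), the failure probability is $n^{-1+o(1)}$. For (S3), put $w=\lfloor(k-\frac32)s\rfloor$. Some $w$ variables span $s$ clauses with probability at most
$$\binom nw\frac{(\alpha n(w/n)^k)^s}{s!}\le\bigl(K\sqrt{s/n}\bigr)^s.$$
For small $\eta$, these bounds sum to $o(1)$ over $1\le s\le\eta n$. ∎

By (S2), every connected subgraph of radius $O(\log\log n)$ has at most one cycle. Otherwise two edges outside a breadth-first tree, with the tree paths to their endpoints, would violate (S2).

**Lemma A.2.** *For every $\Delta$ there is $\varepsilon>0$ with the following property. Let $T=T(n)$ be a $k$-CNF with $1\le s\le\varepsilon(\log n)/(b+1)$ clauses, whose LCN is a tree of maximum degree at most $\Delta$. Whp at least $\sqrt n$ components of $F$ are sign-preserving copies of $T$ with all feature bits zero.*

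*Proof.* $T$ has $v=(k-1)s+1$ variables and at most $K^s$ automorphisms, so it has at least $n^vK^{-s}$ possible copies. Each is a component with zero features with probability at least $p^s(1-p)^{vkN/n}2^{-b(2v+s)}$. The number $X$ of such components therefore has mean $\mu\ge nK^{-(b+1)s}\ge n^{2/3}$ for small $\varepsilon$.

Distinct components are variable-disjoint. For two disjoint copies, the joint probability is the product of the individual probabilities times $(1-p)^{-M}$, where $M$ counts possible clauses meeting both. Since $pM=O(v^2/n)$, we get $\mathbb EX^2\le\mu+(1+o(1))\mu^2$. Chebyshev's inequality finishes the proof. ∎

**Lemma A.3.** *Fix $j$, and let $\ell_1,\dots,\ell_j$ be independent uniform literals. The probability that $F$ is satisfiable but $F\wedge\ell_1\wedge\dots\wedge\ell_j$ is not is $o(1)$.*

*Proof.* Fix $i<j$ and let $G=F\wedge\ell_1\wedge\dots\wedge\ell_i$. If $G$ is satisfiable, let $\beta$ be the fraction of literals that are false in all its satisfying assignments. Otherwise let $\beta=0$. Adding $\ell_{i+1}$ destroys satisfiability with probability $\mathbb E\beta$. Adding a uniform $k$-clause $c$ does so with probability at least $\mathbb E\beta^k-O(1/n)$.

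Both $F$ and $F\cup\{c\}$ are uniform given their sizes, and whp $c\notin F$. Shifting $\mathrm{Bin}(N,p)$ by one changes it by $O(n^{-1/2})$ in total variation. So the two formulas have total variation distance $o(1)$, and
$$\Pr[G\text{ satisfiable}]-\Pr[G\wedge c\text{ satisfiable}]=o(1).$$
Thus $\mathbb E\beta\le(\mathbb E\beta^k)^{1/k}=o(1)$. Now sum over $i$. ∎

Call a cycle of $\mathrm{LCN}(F)$ *short* if its length is at most $150$. Let $Z$ be the set of variables with a literal on a short cycle. Let $\Gamma$ be the set of clauses containing a variable of $Z$.

**Lemma A.4.** *Whp, if $F\setminus\Gamma$ is satisfiable, then $F$ has a solution that uses no variable of $Z$.*

*Proof.* Assume (S2). Every node of $\mathrm{LCN}(\Gamma)$ is within distance $4$ of a short cycle, and distinct short cycles are more than $9$ apart. So each component of $\mathrm{LCN}(\Gamma)$ has bounded radius and exactly one cycle. Counting nodes and edges shows that $\Gamma$ has $(k-1)|\Gamma|$ variables.

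A clause of $\Gamma$ has at most two variables in $Z$, and a variable outside $Z$ occurs at most once in $\Gamma$. Either failure would create a second cycle. Since $k\ge3$, we can mark one literal outside $Z$ in each clause of $\Gamma$, and the marked variables are distinct. It suffices to satisfy $F\setminus\Gamma$ together with the marked literals.

Each clause of $\Gamma$ lies in a connected subgraph with at most $152$ nodes and equally many edges. So $\mathbb E|\Gamma|=O(1)$ by (1). By Markov's inequality, it is enough to show, for each fixed marked formula $\Gamma_0$ with $s$ clauses and $(k-1)s$ variables, that failure with $\Gamma\cong\Gamma_0$ has probability $o(1)$.

There are at most $(2n)^{(k-1)s}$ injective, negation-preserving maps $\iota$ on the literals of $\Gamma_0$. The event $\iota\Gamma_0\subseteq F$ has probability $p^s$ and is independent of $F\setminus\iota\Gamma_0$. The latter formula equals $F$ with probability at least $1-sp$. For uniform $\iota$, the marked literals are within $o(1)$ of independent uniform literals in total variation. Summing over $\iota$ and applying Lemma A.3 bounds the failure probability by $(2n)^{(k-1)s}p^s\cdot o(1)=o(1)$. ∎

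## B Satisfiable and unsatisfiable twins (proof of Theorem 5.2)

We use signs in this appendix, since signed twins are also unsigned twins.

**Lemma B.1.** *Let $\ell\in c\setminus c'$ and $\ell'\in c'\setminus c$, with $\chi^{r-1}(\ell)=\chi^{r-1}(\ell')$ and $\chi^{r-1}(c)=\chi^{r-1}(c')$. Exchanging $\ell$ and $\ell'$ between $c$ and $c'$ leaves $\chi^r$ unchanged.*

*Proof.* Suppose $\chi^i$ is unchanged for some $i<r$. Every node keeps its multiset of neighboring $\chi^i$-colors, so $\chi^{i+1}$ is unchanged. ∎

We call this operation a *switch*.

### B.1 The unsatisfiable twin

Let $\Phi$ be the unsatisfiable formula consisting of all $2^k$ clauses on $k$ variables. For each clause or positive literal $z$ of $\Phi$, choose a lift $\hat z$ in the universal cover of $\mathrm{LCN}(\Phi)$. Let $T(z)$ be the formula formed by the clauses within distance $r+2$ of $\hat z$. Its LCN is a bounded-degree tree with at most $2^{k(r+5)}$ nodes. Nodes within distance $2$ of $\hat z$ have the same round-$r$ colors as their projections in $\Phi$.

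For $\gamma<1/k$, Lemma A.2 shows that whp these $k+2^k$ formulas occur as distinct components of $F$. For a negative literal $\ell=\neg x$, put $\hat\ell=\neg\hat x$.

Consider an incidence $\ell\in c$ in $\Phi$. The clause $\hat c$ contains a lift $\ell'$ of $\ell$, and $\hat\ell$ belongs to a lift $c'$ of $c$. Switch $\ell'\in\hat c$ with $\hat\ell\in c'$. Different incidences use different edges, so we can perform all these switches. Afterwards the clauses $\hat c$ form a copy of $\Phi$.

Each $c'$ keeps $k-1\ge2$ literals that lie together in no other clause, and gains one literal from another component. So no clause or variable within a clause is repeated. The result is an unsatisfiable $r$-twin.

### B.2 The satisfiable twin

Call a $\chi^r$-class of clauses *large* if it has at least $n^{0.9}$ members, and *small* otherwise.

**Lemma B.2.** *For small enough $\gamma$, whp only $o(n)$ clauses lie in small classes.*

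*Proof.* By (1), the expected number of paths of length at most $r$ is at most $K^{r+1}n\le n(\log n)^{1/3}$ for small $\gamma$. So whp only $o(n)$ nodes start more than $\sqrt{\log n}$ such paths.

A walk that is not a path begins with a path followed by an edge closing a cycle. By (1), the expected number of nodes starting such a walk of length at most $r$ is at most $K^{r+1}=o(n)$.

Hence whp all but $o(n)$ clauses have unfoldings with at most $\sqrt{\log n}$ nodes. There are $n^{o(1)}$ labeled trees of this size. The small classes among them contain at most $n^{0.9+o(1)}$ clauses. ∎

Fix $F$ satisfying Lemmas A.1 and B.2. For an assignment and a class $\mathcal C$, let $Y_{\mathcal C}$ be the number of true literal occurrences in $\mathcal C$.

**Lemma B.3.** *Some assignment satisfies every clause in a small class and has $Y_{\mathcal C}\ge|\mathcal C|+n^{0.6}/2$ for every large class $\mathcal C$.*

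*Proof.* There are $O(n^{0.1})$ large classes. Choose a set $R$ of pairwise variable-disjoint clauses, with $\lceil n^{0.6}\rceil$ from each large class. A greedy choice works, since by (S1) it excludes only $O(n^{0.7}\log n)$ clauses in total.

Let $D_0$ consist of $R$ and all small classes, so $|D_0|=o(n)$. Repeatedly add a clause that has at least two variables occurring in the current set. After $j$ additions there are at most $k|D_0|+(k-2)j$ variables. At $j=3|D_0|+1$ this contradicts (S3). So the process stops at a set $D$ of size $o(n)$.

Suppose $D'\subseteq D$ has $v$ variables. Then $|D'|\le2v/3$ by (S3), and $|D'\cap R|\le v/3$ by disjointness. Thus $v\ge|D'|+|D'\cap R|$. By Hall's theorem, we can give each clause of $R$ two of its variables, and each other clause of $D$ one, with no variable given twice. Set these variables so that the corresponding literals are true. Set all other variables independently and uniformly.

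Every clause outside $D$ has at least two random literals, and so at least one true literal in expectation. For a large class, $\mathbb EY_{\mathcal C}\ge|\mathcal C|+n^{0.6}$, while $\operatorname{Var}Y_{\mathcal C}\le n\log^2n$ by (S1). Chebyshev's inequality and a union bound give total failure probability $O(n^{0.1}\cdot n^{-0.2}\log^2n)<1$. ∎

*Proof of Theorem 5.2.* It remains to construct the satisfiable twin. Fix the assignment of Lemma B.3. Suppose a clause $c$ is violated, and let $\mathcal C$ be its class, which is large. At least $n^{0.6}/(2k)$ clauses of $\mathcal C$ have two or more true literals. By the degree bound, one of them, $c'$, is at distance greater than $6$ from $c$.

Take a true literal $\ell'\in c'$. Since $\chi^r(c)=\chi^r(c')$, some $\ell\in c$ has $\chi^{r-1}(\ell)=\chi^{r-1}(\ell')$. Switch them. Both clauses are now satisfied. Before the switch, no clause shared a variable with both $c$ and $c'$, so no repetition is created. Colors, degrees and all $Y_{\mathcal C}$ are unchanged. We can therefore repeat until no clause is violated. ∎

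## C Unique colors for hard variables (proof of Theorem 6.1)

We ignore signs in this appendix, since adding them only refines the colors.

### C.1 The pure literal rule

Every literal is *$0$-opposed*. A literal $u$ is *$(i+1)$-opposed* if some clause $c\ni\neg u$ has all its other literals $i$-opposed. We call $c$ a *witness*. By induction, an $(i+1)$-opposed literal is $i$-opposed.

The *branch* $B_h(u)$ is the subtree of $U_h(u)$ formed by the root and the walks whose first step goes to $\neg u$. The branch $B_{3i}(u)$ determines whether $u$ is $i$-opposed.

Given $t$, let $\rho(u)$ be the largest $i\le t$ such that $u$ is $i$-opposed. A variable is *hard* if both its literals have $\rho=t$. Put
$$S_0=\{u:\rho(u)<\rho(\neg u)\}.$$
This set is a union of $\chi^{3t+1}$-classes. It contains no complementary pair and no literal of a hard variable.

**Lemma C.1.** *Every clause either meets $S_0$ or has only hard variables.*

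*Proof.* Choose $u\in c$ minimizing $\rho$. The clause $c$ witnesses that $\neg u$ is $(\rho(u)+1)$-opposed. If $\rho(u)<t$, then $u\in S_0$. Otherwise every literal of $c$ has $\rho=t$, and $c$ witnesses the same for their negations. ∎

### C.2 Disjoint branches

**Lemma C.2.** *There is $t_1=\tau+O(1)$ such that whp no literals $x,x'$ have all three of the following properties:*

- *$x$ is $t_1$-opposed;*
- *$B_{3t_1}(x)\cong B_{3t_1}(x')$;*
- *all walks in these two branches have distinct endpoints.*

*Proof.* We first consider a random tree. Its root is a literal whose only child is its negation. Every other literal has $\mathrm{Po}(d)$ clause children. Every clause has $k-1$ literal children, each of which also has its negation as a child. All nodes have $b$ random bits. Let $q_i$ be the probability that two independent such trees are isomorphic to depth $3i$ and that the first root is $i$-opposed.

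For $i\ge1$, this event requires at least $(k-1)^{i-1}$ literals at depth $3i-2$ in the first tree. Condition on that tree to depth $3i-2$, and on the second tree. The number of clauses at depth $3i-1$ is then Poisson with mean at least $d(k-1)^{i-1}$, and must take a prescribed value. Point probabilities of $\mathrm{Po}(\mu)$ are at most $\mu^{-1/2}$. The root features must also agree, so
$$q_i\le2^{-b}\bigl(d(k-1)^{i-1}\bigr)^{-1/2}.\tag{2}$$

Next, an isomorphism maps a witness at depth $2$ to a clause at depth $2$ and pairs up their children. The expected number of clause pairs is $d^2$, and the branches of the children are independent copies of the whole tree. Hence
$$q_{i+1}\le d^2(k-1)!\,q_i^{k-1}.$$

Let $A=\max\{1,d^2(k-1)!\}$. Since $k\ge3$, we have $Aq_{i+1}\le(Aq_i)^{k-1}$. By (2), some constant $t_0$ satisfies $Aq_{t_0}\le2^{-(b+1)}$. For $t_1=t_0+\lceil\tau\rceil+2$ this gives
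$$q_{t_1}\le2^{-(b+1)(k-1)^{\tau+2}}\le n^{-4}.$$

We now transfer this to $F$. Under (S1), the two branches have $n^{o(1)}$ nodes. Fix $x,x'$ and a pair of ordered trees of total size $s\le n^{1/3}$. Explore both branches breadth-first, listing children in a fixed order. Stop if an endpoint repeats or the prescribed trees are violated. At each non-root literal of depth less than $3t_1$, reveal the clauses that contain it and no previously processed literal. If all endpoints are distinct, these are exactly its clause children.

Given the past, their number is $\mathrm{Bin}(M,p)$ with $d-O(s/n)\le Mp\le d$. It equals a given $j\le s$ with probability at most $e^{O(s/n)}e^{-d}d^j/j!$. Features at distinct nodes are independent. So each prescribed pair occurs with distinct endpoints with at most $e^{O(s^2/n)}\le2$ times its probability in the tree model. Summing over pairs of trees and over $x,x'$ gives at most $8n^2q_{t_1}=o(1)$. ∎

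### C.3 Overlapping branches

From now on let $t=t_1+12$. The next lemma is deterministic.

**Lemma C.3.** *Assume (S2) and the conclusion of Lemma C.2. Every literal of a hard variable outside $Z$ has a unique $\chi^{3t+1}$-color.*

*Proof.* Suppose such a literal $u$ shares its color with $v\ne u$. Then $U_{3t}(u)\cong U_{3t}(v)$ and $U_{3t}(\neg u)\cong U_{3t}(\neg v)$. We will find a pair forbidden by Lemma C.2.

*Step 1: many walks from $u$ end where no equally long walk from $v$ ends.* Let $H_0$ be induced by the nodes within distance $70$ of $\{u,\neg u\}$. It has at most one cycle, of length at most $143$. The variable of $u$ is outside $Z$, so $\{u,\neg u\}$ is a bridge of $H_0$. One side of this bridge is a tree $W$. Replacing $(u,v)$ by $(\neg u,\neg v)$ if necessary, assume $\neg u\in W$. Let $W^+$ be $W$ with the leaf $u$ attached.

Let $c$ witness that $u$ is $t$-opposed. We choose $y\in c\setminus\{\neg u\}$ as follows. If $v\notin W$, any choice will do. Otherwise let $P$ be the $u$–$v$ path in $W^+$. If $c$ is the midpoint of $P$, let $y$ be its successor on $P$. If not, choose $y\notin P$, which is possible as $k\ge3$.

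Let $w$ be a walk of length $35$ beginning $u,\neg u,c,y$, with endpoint $z$. It is a path in $W^+$, and $z$ has distance $35$ from $u$ in $H_0$. Suppose a walk of length $35$ from $v$ also ends at $z$. It lies in $H_0$. It cannot visit $u$, since fewer than $35$ steps would remain. So it is a path in $W$.

Then $z$ is equidistant from $u$ and $v$ in $W^+$, so the last node of $w$ on $P$ is the midpoint of $P$. If $c$ is the midpoint, this contradicts $y\in P$. Otherwise that last node must be $\neg u$. But $\neg u$ is not the midpoint, because its neighbors other than $u$ are clauses. So no such walk from $v$ exists.

Starting at $y$, repeatedly move to the negation, then to a witness, then to another literal of that witness. There are at least two choices at each of the depths $6,9,\dots,33$. We obtain at least $2^{10}$ walks $w$ as above. Each ends in a clause whose $k-1$ further literals are $(t-12)$-opposed.

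*Step 2: one of these walks and its image both enter hanging trees.* Let $H$ be induced by the nodes within distance $3t$ of $\{u,v\}$. Each component of $H$ has at most one cycle. Repeatedly delete leaves other than $u,v$, and call the result $Q$. The deleted nodes form trees hanging from $Q$. A walk in $H$ that leaves $Q$ can only descend in such a tree.

Each component of $Q$ has at most two leaves and at most one cycle. A breadth-first tree from $u$ thus has at most four leaves, and at most $4\cdot35+1=141$ nodes up to depth $35$. In a graph with at most one cycle, two given nodes are joined by at most two walks of a given length, one for each direction around the cycle. So at most $282$ walks of length $35$ from $u$ stay in $Q$. The same holds for $v$.

Fix an isomorphism $\varphi:U_{3t}(u)\to U_{3t}(v)$. Since $2^{10}>564$, there is a walk $w$ from Step 1 such that both $w$ and $\varphi(w)$ leave $Q$. Their endpoints $z,z'$ are clauses in hanging trees, and $z\ne z'$ by Step 1.

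*Step 3: disjoint branches.* The map $\varphi$ pairs the $k-1\ge2$ children of $z$ with those of $z'$. If $z$ is an ancestor of $z'$, choose a pair $(x,x')$ in which $x$ is not an ancestor of $z'$. Choose symmetrically if $z'$ is an ancestor of $z$, and arbitrarily otherwise. The subtrees below $x$ and $x'$ are disjoint.

Since $36+3t_1=3t$, the walks of $B_{3t_1}(x)$ and $B_{3t_1}(x')$ lie in $H$ and descend these subtrees. So their endpoints are distinct. The two branches are isomorphic through $\varphi$, and $x$ is $t_1$-opposed. This contradicts Lemma C.2. ∎

### C.4 Assignments and satisfiability

*Proof of Theorem 6.1.* Assume the conclusions of Lemmas A.4 and C.3. Put $r=3t+1=3\tau+O(1)$.

Suppose $F$ is satisfiable. Take a solution that avoids $Z$, and let $S_1$ be its literals on hard variables. By Lemma C.1, $S=S_0\cup S_1$ is a solution. By Lemma C.3, each literal of $S_1$ is a color class by itself. So $S$ is a union of $\chi^r$-classes, which proves part 1.

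For part 2 it suffices to consider an $(r+1)$-twin $g$ of $F$. If $F$ is satisfiable, select the literals of $g$ whose round-$r$ colors occur in $S$. Round-$(r+1)$ colors record whether a clause contains a selected literal, and whether a literal has a selected negation. So the selected literals are a solution of $g$.

If $F$ is unsatisfiable, then so is $F\setminus\Gamma$, by Lemma A.4. Let $F^*$ consist of the clauses of $F\setminus\Gamma$ with only hard variables. By Lemma C.1, a solution of $F^*$ on these variables, together with $S_0$, would satisfy $F\setminus\Gamma$. Hence $F^*$ is unsatisfiable.

Both literals of every variable of $F^*$ have unique round-$r$ colors, and so have unique counterparts in $g$. The round-$(r+1)$ colors show that this correspondence preserves negation and maps the clauses of $F^*$ to clauses of $g$. Thus $g$ contains a copy of $F^*$ and is unsatisfiable. ∎
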